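\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Linear Structure of Word Senses, with a Proof by Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Gaussian walk model of text, the embedding of a polysemous word is
approximately the frequency-weighted average of the embeddings of its senses
\citep{arora2018}. The original proof computes two approximately Gaussian
posteriors and matches their means. Here the theorem is derived from one exact
identity, which says that the gradient of a density integrates to zero. No
posterior mean or Gaussian integral has to be evaluated. The proof asks less of
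the embeddings than the original does, and it bounds the approximation error
explicitly.
\end{abstract}

\section{Introduction} \label{sec:intro}

A {\em word embedding} assigns one vector to each word, however many meanings
the word has. Take {\em crane}, which names both a bird and a machine. If its
occurrences were tagged by sense, each sense could be given a vector of its
own. The {\em Linearity Assertion} of \citet{arora2018} says that
\begin{equation} \label{eqn:crane}
 v_{\text{\em crane}} \approx
 \alpha\, v_{\text{\em crane1}} + \beta\, v_{\text{\em crane2}},
\end{equation}
where $\alpha$ and $\beta$ are the relative frequencies of the senses. Their
main theorem (Theorem~2 in that paper) establishes this in the limit of a long
corpus, for a model in which each window of text is emitted by a hidden
Gaussian {\em discourse} vector.

An average over the occurrences of a word obviously splits according to sense.
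So the work lies in showing that an embedding is such an average.
\citet{arora2018} approximate the posterior of the discourse given one word,
approximate it again given a whole window, connect the two means by iterated
expectation, and solve for the word vector. \citet{khodak2018} build on the
resulting formula to embed rare words and other features. \citet{naito2021}
reach \eqref{eqn:crane} by another route. They assume that the embeddings
factor the pointwise mutual information (PMI) matrix and that
$|\mathrm{PMI}|\ll1$, a restriction the original theorem does not make.

The current paper observes that a word vector is {\em exactly} an average over
the word's occurrences, for a reason that takes two lines
(Theorem~\ref{thm:identity}). This replaces both posterior calculations and the
step connecting them. Section~\ref{sec:derivation} gives the whole proof,
together with a short lemma that quantifies the sign $\approx$, left informal
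in the original. Section~\ref{sec:others} records some by-products.

The identity is a case of a classical integration by parts, used by
\citet{diaconis1979} for conjugate priors, by \citet{stein1981} for normal
means, and by \citet{hyvarinen2005} for score matching. What is contributed
here is its application to word senses. The model, and the final step of
splitting an average by sense, are due to \citet{arora2018}.

\section{Short Derivation of Linearity Assertion} \label{sec:derivation}

We first recall the model and express a word vector through its neighbors.
Section~\ref{sec:main} applies this to a word and its senses. All vector norms
are Euclidean, and matrix norms are operator norms.

\subsection{Word Vectors in the Gaussian Walk Model} \label{sec:model}

Each word $y$ of a finite vocabulary $V$ has a vector $v_y\in\R^d$. The corpus
consists of independent windows of $n\ge2$ words. Each window has a discourse
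$c\sim N(0,\Sigma)$, with $\Sigma$ positive definite. Given $c$, its words are
independent with
\[
 \Pr[y\mid c]=\frac{\exp\inner{v_y,c}}{Z_c},
 \qquad Z_c=\sum_{y\in V}\exp\inner{v_y,c}.
\]
The mean vector of a word emitted at $c$ is therefore
\[
 m(c)=\sum_{y\in V}\Pr[y\mid c]\,v_y=\nabla\log Z_c ,
\]
and $\|m(c)\|\le L:=\max_y\|v_y\|$. For any $v\in\R^d$, let $\E_v$ denote
expectation under the density
\[
 q_v(c)\propto
 \exp\Big(\inner{v,c}-\tfrac12c^\top\Sigma^{-1}c-\log Z_c\Big).
\]
By Bayes' rule, $q_v$ is the law of the discourse at an occurrence of a word
with vector $v$.

\begin{thm} \label{thm:identity}
For every $v\in\R^d$, we have $v=\E_v\big[\Sigma^{-1}c+m(c)\big]$.
\end{thm}

\begin{proof}
We have $\nabla q_v=(v-\Sigma^{-1}c-m(c))\,q_v$. Since $\log Z_c$ is
$L$-Lipschitz, $q_v$ and $\nabla q_v$ decay at a Gaussian rate, so
$\int\nabla q_v=0$.
\end{proof}

The model also assumes that $Z_c\approx Z\exp(\|c\|^2)$ for a constant $Z$.
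This makes $m(c)\approx2c$, as the next lemma confirms. Accordingly, we
substitute $c=\frac12m(c)+(c-\frac12m(c))$ in Theorem~\ref{thm:identity} and
get
\begin{equation} \label{eqn:key}
 v=A\,\E_v[m(c)]+e(v),\qquad\text{where}\quad
 A=I+\tfrac12\Sigma^{-1},\quad
 e(v)=\Sigma^{-1}\E_v\big[c-\tfrac12m(c)\big].
\end{equation}

To bound $e(v)$ we need the assumption in quantitative form. It cannot hold for
all $c$, since $\log Z_c$ grows at most linearly, so we require it only on a
ball. For some $0<\epsilon\le\frac12$ and $R\ge1$, assume
\begin{equation} \label{eqn:conc}
 \big|\log Z_c-\log Z-\|c\|^2\big|\le\epsilon
 \qquad\text{whenever }\|c\|\le R+1.
\end{equation}

\begin{lem} \label{lem:error}
If $\|c\|\le R$, then $\|c-\frac12m(c)\|\le\sqrt{2\epsilon}$. Consequently
\[
 \|e(v)\|\le\delta(v):=\|\Sigma^{-1}\|
 \Big(\sqrt{2\epsilon}+\E_v\big[(\|c\|+L)\mathbf 1_{\|c\|>R}\big]\Big).
\]
\end{lem}

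\begin{proof}
For any $h$ of length $\sqrt{2\epsilon}$, convexity of $\log Z_c$ and
\eqref{eqn:conc} give
\[
 \inner{m(c),h}\le\log Z_{c+h}-\log Z_c\le2\inner{c,h}+4\epsilon .
\]
Take $h$ in the direction of $m(c)-2c$. For $\|c\|>R$, use $\|m(c)\|\le L$.
\end{proof}

The expectation in $\delta(v)$ is a Gaussian tail. It is at most
$C(1+L)\exp(-\kappa R^2)$, where $C,\kappa>0$ depend only on $\Sigma$ and a
bound on $\|v\|$.\footnote{Along a ray from the origin, $\log(Z_c/Z)$ is
convex, at most $\epsilon$ at $0$, and at least $1-\epsilon\ge\epsilon$ at
radius $1$. So it is positive outside the unit ball, and by \eqref{eqn:conc} it
is at most $3/2$ inside. The second fact bounds the normalizing integral of
$q_v$ from below. The first then gives
$q_v(c)\le C'\exp(\inner{v,c}-\frac12c^\top\Sigma^{-1}c)$ for $\|c\|>1$, with
$C'$ depending on the same quantities.}

\subsection{Proof of Main Theorem} \label{sec:main}

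The thought experiment is that of \citet{arora2018}. A word $w$ has embedding
$v_w$. Its occurrences are tagged with senses $s_1$ and $s_2$, which occur
$f_1,f_2>0$ times. The senses then receive embeddings $v_{s_1},v_{s_2}$, with
the other vectors frozen.

For a token $x\in\{w,s_1,s_2\}$, let $u_x$ be its {\em mean neighbor}: at each
occurrence of $x$, average the vectors of the other $n-1$ words in the window,
and then average over the occurrences. As in the original proof, tagging does
not change the vectors that represent a context.\footnote{One could instead
give the tagged corpus its own vocabulary and its own partition function
satisfying \eqref{eqn:conc}. The proof still applies, because \eqref{eqn:key}
is used for each token separately and $A$ depends only on $\Sigma$. Neighbors
that are themselves copies of $w$ then change vectors. If they form a fraction
$\rho$ of the neighbors of $w$, this adds at most
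$\rho\|A\|\max_i\|v_{s_i}-v_w\|$ to the error.}

We use only one property of the embeddings. Say that $v_x$ {\em fits} $x$ if it
predicts the mean neighbor correctly, that is,
\begin{equation} \label{eqn:fit}
 u_x-\E_{v_x}[m(c)]\to0\qquad\text{as the corpus length tends to infinity.}
\end{equation}
The original proof treats each of the three tokens as a word of the model, with
its embedding as its parameter. This implies \eqref{eqn:fit} almost surely.
Indeed, given $c$, the neighbors are independent of the token and have mean
$m(c)$, so the law of large numbers over windows gives
$u_x\to\E\big[\Pr[x\mid c]\,m(c)\big]\big/\E\big[\Pr[x\mid c]\big]
=\E_{v_x}[m(c)]$.

\begin{thm}[Main] \label{thm:main}
In the model of Section~\ref{sec:model}, let $v_w,v_{s_1},v_{s_2}$ fit their
tokens, and put
\[
 \alpha=\frac{f_1}{f_1+f_2},\qquad\beta=\frac{f_2}{f_1+f_2}.
\]
Then $\|v_w-\bar v_w\|\to0$ as the corpus grows, for a vector
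$\bar v_w\approx\alpha v_{s_1}+\beta v_{s_2}$. Precisely,
\[
 \|\bar v_w-\alpha v_{s_1}-\beta v_{s_2}\|
 \le2\max_{x\in\{w,s_1,s_2\}}\delta(v_x).
\]
\end{thm}

\begin{proof}
By \eqref{eqn:key} and \eqref{eqn:fit}, each token satisfies
$v_x-e(v_x)=Au_x+o(1)$. The senses partition the occurrences of $w$, so
$u_w=\alpha u_{s_1}+\beta u_{s_2}$. Hence $v_w=\bar v_w+o(1)$ for
\[
 \bar v_w=\alpha v_{s_1}+\beta v_{s_2}
 +e(v_w)-\alpha\,e(v_{s_1})-\beta\,e(v_{s_2}),
\]
and Lemma~\ref{lem:error} bounds the last three terms.
\end{proof}

The same proof works for any number of senses. Nothing in the rest of the paper
is needed for it.

\medskip
\noindent{\bf Note: Comparison of the approximations.}
The first approximation in the original proof is
$\E_v[c]\approx(\Sigma^{-1}+2I)^{-1}v$. Eliminating $\E_v[m(c)]$ by
Theorem~\ref{thm:identity} gives
\[
 e(v)=\Sigma^{-1}A\,\big(\E_v[c]-(\Sigma^{-1}+2I)^{-1}v\big).
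\]
So our error is a fixed linear image of one that is already neglected there. It
tends to zero under any reading of $Z_c\approx Z\exp(\|c\|^2)$ that justifies
the original step. The second approximation, which concerns a whole window and
involves $Z_c^{\,n}$, is never used.

\medskip
\noindent{\bf Note: Fitting vectors exist.}
A word and both of its senses cannot all obey the emission law exactly, since
$\exp\inner{v_w,c}=\exp\inner{v_{s_1},c}+\exp\inner{v_{s_2},c}$ fails at $c=0$.
This is why the theorem is stated under the weaker condition \eqref{eqn:fit},
which can be met however far apart the senses are. In fact $\E_v[m(c)]=u_x$ has
a solution as soon as the observed neighbors of $x$ affinely span $\R^d$.

To see this, let $F(a)=-\log\E[1/Z_{a+\xi}]$ with $\xi\sim N(0,\Sigma)$.
Differentiating gives $\nabla F(a)=\E_{\Sigma^{-1}a}[m(c)]$. Since $\log Z_c$
is $L$-Lipschitz, $F(a)\ge\max_y\inner{v_y,a}-\log\E\exp(L\|\xi\|)$. As $u_x$
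lies in the interior of the convex hull of the $v_y$, the function
$F(a)-\inner{u_x,a}$ tends to infinity with $\|a\|$. Any minimizer $a$ gives a
solution $v=\Sigma^{-1}a$.

If the embeddings satisfy \eqref{eqn:fit} only to within $\eta$ in the limit,
the proof of Theorem~\ref{thm:main} adds $2\|A\|\eta$ to the error.

\section{Consequences for Other Estimators} \label{sec:others}

\noindent{\bf Induced embeddings.}
The proof showed that $v_x\approx Au_x$. The equation $v=Au$ rearranges to
\[
 v=n(\Sigma^{-1}+2I)(\Sigma^{-1}+2nI)^{-1}\,\frac{v+(n-1)u}{n},
\]
and the last fraction is the mean of the whole window. This recovers Theorem~1
of \citet{arora2018}, with each window counted once per occurrence. The
dependence of their matrix on $n$ comes only from including a word in its own
context.

\medskip
\noindent{\bf An exactly linear estimator.}
Suppose the discourses are observed, and let $g_x$ be the average of
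$\Sigma^{-1}c+m(c)$ over the occurrences of $x$. This is the score matching
estimator \citep{hyvarinen2005} for the family $q_v$. It satisfies
$g_w=\alpha g_{s_1}+\beta g_{s_2}$ on every corpus. By
Theorem~\ref{thm:identity} and the law of large numbers, $g_x\to v_x$ almost
surely whenever $x$ is a word of the model. Neither statement needs the
partition function to concentrate.

\medskip
\noindent{\bf Skip-gram vectors.}
With a full softmax and frozen output vectors $v_y$, skip-gram
\citep{mikolov2013} assigns to $x$ a minimizer $\theta_x$ of
$\log Z_\theta-\inner{\theta,u_x}$. Thus $m(\theta_x)=u_x$, and senses mix
linearly in the coordinates $m(\theta)$. This is the dual interpolation studied
by \citet{park2026}. If the three minimizers have norm at most $R$, then
Lemma~\ref{lem:error} gives $\|\theta_x-\frac12u_x\|\le\sqrt{2\epsilon}$, and
so
\[
 \|\theta_w-\alpha\theta_{s_1}-\beta\theta_{s_2}\|\le2\sqrt{2\epsilon}.
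\]
This holds for a finite corpus, and uses no assumption about how the text was
generated.

\section{Conclusions}

In the Gaussian walk model, a word vector is the mean of one fixed function of
the discourse over the word's occurrences, because a gradient integrates to
zero. Concentration of the partition function serves only to express this mean
through neighboring words. Splitting the occurrences by sense then gives the
Linearity Assertion, with the original coefficients and an explicit error.

\end{document}
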